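# The Cost of Rotations in Estimating a Uniform Distribution Support of Known Shape

Claude

*Autonomous unpublished manuscript*

**Abstract:** *Let $Z_1,\dots,Z_n$ be a uniform sample from $gK$, where $K\subset\mathbb R^k$, $k\ge2$, is a known convex body and $g$ is an unknown element of a Lie group $G$ of affine maps. We let $g$ range over a compact neighbourhood of the identity or, if $G$ is algebraic, over all of $G$. The loss is the relative volume of the symmetric difference. We determine the risk for the least favourable $K$. It is governed by an integer $d$ which counts the rotational directions in the Lie algebra of $G$. If $d=0$, the maximum likelihood estimator has risk $O(1/n)$ uniformly in $K$. If $d\ge1$, its worst risk is asymptotic to $d\log n/n$, and no estimator having the shape of $K$ improves on this constant. The worst minimax risk over all estimators is then smaller by the exact asymptotic factor $2\log2$. We also find the constants under uniform smoothness bounds on $K$.*

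**Keywords:** *support estimation, minimax risk, radius-vector function, Lie groups*

## 1 Introduction and main results

Let $Z_1,\dots,Z_n$ be independent points drawn uniformly from an unknown convex body $A_0\subset\mathbb R^k$, $k\ge2$. We measure the error of a set $A$ by
$$\ell(A,A_0)=\lambda(A\Delta A_0)/\lambda(A_0),$$
where $\lambda$ is the Lebesgue measure. When $A_0$ lies in a known class $\mathcal A$, a maximum likelihood (ML) estimator $\hat A_n$ is a member of $\mathcal A$ of least volume containing the sample.

Schreiber [13] studied this estimator for classes of star-shaped sets satisfying a Lipschitz-type condition, called (REG). He obtained the rate $1/n$ for the defect of volume and for the symmetric difference. His main example is the class of images of a ball under dilations and a neighbourhood of the identity in a Lie group $\mathcal G\subset SL(k)$. There the rate is $1/n$ whatever the group.

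Kabluchko, Marynych & Molchanov [9, Theorem 4.1 and Corollary 4.3] treated an arbitrary fixed convex body $K$. They showed that the set of affine maps near the identity for which $gK$ covers the sample converges in distribution after magnification by $n$. Again the scale does not depend on the group.

Bounds uniform over a parametric class are usually obtained by discretizing the parameter, which gives $O(\log n/n)$. Brunel [3] proved such a bound for polytopes and raised the question whether the logarithm is needed. For the images of a general convex body, bounds in terms of the Vapnik–Chervonenkis dimension do not help: by Naszódi & Taschuk [12], this dimension can be infinite even for homothets in $\mathbb R^3$. For location families, finite-sample estimation with a known shape is studied by Gupta, Lee, Price & Valiant [5].

We ask how far the rate $1/n$ in Schreiber's example extends *uniformly* from the ball to other bodies. The answer depends on the group. When the rate fails, it fails for every estimator, and the loss can be computed exactly.

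We write affine maps as $(k+1)\times(k+1)$ matrices acting on the vectors $(x,1)$. Let $G$ be a Lie subgroup of the affine group $\mathrm{Aff}(k)$, with Lie algebra $\mathfrak g\ne\{0\}$. For a convex body $K$ put
$$\mathcal A_K=\{gK\mid g\in\mathcal U\},$$
where one of the following is assumed throughout.

**(U1)** $\mathcal U$ is a compact neighbourhood of the identity $\mathbf 1$ in $G$.

**(U2)** $G\subset GL(k)$ contains the dilations and $\mathcal U=\{\beta g\mid\beta>0,\ g\in\mathcal U_0\}$, with $\mathcal U_0$ as in (U1).

**(U3)** $\mathcal U=G$, and $G$ is an open subgroup of a real algebraic subgroup of $\mathrm{Aff}(k)$.

The setting of [13, Section 4] falls under (U2). In each case $\mathcal U$ is closed in $\mathrm{Aff}(k)$, so by compactness $\hat A_n$ exists almost surely for $n>k$. Ties may be broken in any measurable way.

**Definition 1** *A matrix is elliptic if its eigenvalues lie on the imaginary axis and are not all zero. We denote by $d$ the largest dimension of a linear subspace of $\mathfrak g$ all of whose nonzero elements are elliptic.*

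If the algebra of linear parts of $\mathfrak g$ is stable under transposition, $d$ is the dimension of its intersection with $\mathfrak{so}(k)$. Thus $d=k(k-1)/2$ for rotations, rigid motions, similarities, $SL(k)$ and $\mathrm{Aff}(k)$, and $d=m^2$ for the symplectic group of $\mathbb R^{2m}$. On the other hand, $d=0$ for homotheties, for triangular groups and for the planar spiral group $z\mapsto e^{(1+i)t}z$.

For a convex body with $0$ in its interior let $R_K(u)=\max\{t\mid tu\in K\}$ be its radius-vector function on the unit sphere $\mathcal S_{k-1}$. Let $\mathcal K_2$ be the class of *all* convex bodies. For an integer $\gamma\ge3$ let $\mathcal K_\gamma$ consist of the affine images of the convex bodies with $\|R_K-1\|_{C^\gamma}\le1/2$. Fix an integer $\gamma\geq 2$ and define
$$\mathcal R_n=\sup_{K\in\mathcal K_\gamma}\ \inf_{\tilde A_n}\ \sup_{A_0\in\mathcal A_K}E\,\ell(\tilde A_n,A_0).$$
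The infimum is over all set estimators, which may depend on $K$. Let $\mathcal R_n^{\rm pr}$ be the same quantity for *proper* estimators, that is, those whose values are affine images of $K$. Let $\mathcal R_n^{\rm ML}$ be the quantity obtained by taking $\tilde A_n=\hat A_n$. Then $\mathcal R_n\le\mathcal R_n^{\rm pr}\le\mathcal R_n^{\rm ML}$.

**Theorem 1** *Assume one of (U1)–(U3). If $d=0$, then for large $n$ all three risks lie between $c/n$ and $C/n$, with positive constants $c,C$. If $d\ge1$, then as $n\to\infty$*
$$\mathcal R_n\sim\frac{d}{\gamma\log2}\cdot\frac{\log n}{n},\qquad \mathcal R_n^{\rm pr}\sim\mathcal R_n^{\rm ML}\sim\frac{2d}{\gamma}\cdot\frac{\log n}{n}.$$

**Corollary 1** *Under the same assumption, the rate $1/n$ is attainable uniformly over $\mathcal K_\gamma$ if and only if $\mathfrak g$ has no elliptic element. If $\mathfrak g$ has one, then $\mathcal R_n^{\rm ML}/\mathcal R_n\to2\log2=1.386\ldots$*

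The bodies giving the lower bounds are explicit. They are linear images of the bodies with
$$R_K(u)^k=1+h\,\psi(\Lambda\langle u,Qu\rangle),$$
where $\psi$ is periodic, $Q$ is a diagonal matrix, and $h,\Lambda$ depend on $n$. These bodies are smooth and centrally symmetric, and they tend to the ball in $C^\gamma$.

The same dichotomy holds for the defect of volume, which is the subject of the main theorem of [13].

**Theorem 2** *Assume one of (U1)–(U3), and let $\mathfrak g$ contain the generator of the dilations $x\mapsto\beta x$. Then, with the sample drawn from $A_0=K$, for large $n$*
$$c\,\frac{1+d\log n}{n}\le\sup_{K\in\mathcal K_\gamma}E\,\frac{\lambda(K)-\lambda(\hat A_n)}{\lambda(K)}\le C\,\frac{1+d\log n}{n}.$$

The least favourable body has to change with $n$. This is what the local limit theorem of [9] suggests, and we record the corresponding bound on the risk.

**Theorem 3** *Assume one of (U1)–(U3). For every fixed convex body $K$ there is a constant $C_K$ such that $E\,\ell(\hat A_n,A_0)\le C_K/n$ for all $n>k$ and $A_0\in\mathcal A_K$.*

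The proof of Theorem 1 rests on a count. Up to logarithmic factors, a ball of radius $\log n/n$ in $\mathcal A_K$ contains at most $n^{d/\gamma}$ sets at mutual distances $1/n$, and for suitable $K$ it contains that many.

We use three known ideas to pass between this count and the risk. The analysis of the ML estimator by local brackets is classical, see Wong & Shen [14]. The comparison of the error of a Bayesian majority vote with the information gain is due, in classification, to Haussler, Kearns & Schapire [6]. That proper procedures can be worse than improper ones is familiar in learning theory, see Bousquet, Hanneke, Moran & Zhivotovskiy [2].

Sections 2 and 3 contain the upper and lower bounds of Theorem 1. Theorems 2 and 3 are proved in Sections 4 and 5.

## 2 Proof of Theorem 1: the upper bounds

We denote by $\mathbb B$ the unit ball, by $\kappa$ its volume, by $\sigma$ the uniform probability on $\mathcal S_{k-1}$, and by $\|\cdot\|$ the Hilbert–Schmidt norm. Constants $c,C>0$ may change from line to line and depend on $k,\gamma,G,\mathcal U$, but not on $K$ or $n$. A matrix $Y$ with zero last row is regarded as an affine vector field $x\mapsto Yx$. For convex bodies with $0$ in their interiors,
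$$\lambda(A\Delta A')=\kappa\int|R_A^k-R_{A'}^k|\,d\sigma.\tag{1}$$

We first split $\mathfrak g$ into a part which can be conjugated towards rotations and a part which stays away from rotations in every system of coordinates.

**Lemma 1** *There is a decomposition $\mathfrak g=\mathfrak k\oplus\mathfrak t$ into linear subspaces, with $\dim\mathfrak k=d$, such that*

*(a) $\|M\|\le C\|M+M^T\|$ whenever $M=aXa^{-1}$ with $X\in\mathfrak t$ and $a\in\mathrm{Aff}(k)$;*

*(b) there are maps $a_t\in GL(k)$ and an injective linear map $\pi:\mathfrak k\to\mathfrak{so}(k)$ with $a_tXa_t^{-1}\to\pi X$ as $t\to\infty$, for all $X\in\mathfrak k$.*

**Proof** Choose a maximal chain of subspaces of $\mathbb R^k$ invariant under the linear parts of $\mathfrak g$. In an adapted basis these parts are block upper triangular, say with $m$ diagonal blocks. Let $\pi X$ be the block diagonal of the linear part of $X$. Let $a_t$ multiply the $i$-th block of coordinates by $t^{i-m-1}$. Then $a_tXa_t^{-1}\to\pi X$, the map $\pi$ is a Lie algebra homomorphism, and $X$ and $\pi X$ have the same nonzero eigenvalues.

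The algebra $\pi(\mathfrak g)$ acts completely reducibly. It is therefore the direct sum of its derived algebra $\mathfrak s$, which is semisimple, and its centre $\mathfrak z$ (see [8]). Let $H$ be the Zariski closure of the corresponding connected group. Its Lie algebra $\mathfrak h$ has derived algebra $\mathfrak s$ (see [1, §7]), and $\mathfrak z$ is central in $\mathfrak h$.

By Mostow's theorem [11], a completely reducible real algebraic group is stable under taking adjoints for some scalar product. After a fixed conjugation, which we absorb into $a_t$ and $\pi$, we may thus assume that $\mathfrak h$ is stable under transposition. Then so are $\mathfrak s$ and the centre of $\mathfrak h$.

Write $\mathfrak s=\mathfrak s_0\oplus\mathfrak p$, with $\mathfrak s_0$ skew-symmetric and $\mathfrak p$ symmetric. Write $\mathfrak z=\mathfrak z_0\oplus\mathfrak z_1$, with $\mathfrak z_0=\mathfrak z\cap\mathfrak{so}(k)$. Put $\mathfrak t=\pi^{-1}(\mathfrak p\oplus\mathfrak z_1)$, and let $\mathfrak k$ be a subspace mapped by $\pi$ bijectively onto $\mathfrak s_0\oplus\mathfrak z_0$. This gives (b).

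A matrix $P+W$ with $P\in\mathfrak p$ and $W\in\mathfrak z_1$ is normal, because $W$ and $W^T$ are central in $\mathfrak h$. If it is skew-symmetric, then $2P=-W-W^T$ is central, whence $P=0$ and $W=0$. So the norm of the symmetric part is a norm on $\mathfrak p\oplus\mathfrak z_1$. By equivalence of norms and normality, the eigenvalues $\mu_i$ of any $X\in\mathfrak t$ satisfy
$$\sum(\operatorname{Im}\mu_i)^2\le C\sum(\operatorname{Re}\mu_i)^2.\tag{2}$$
Hence $\mathfrak t$ has no elliptic element. Every nonzero element of $\mathfrak k$ is elliptic, so $\dim\mathfrak k=d$.

Finally, let $M$ be a conjugate of $X\in\mathfrak t$, and put $M_s=(M+M^T)/2$. Unitary triangularization gives $\|M_s\|^2\ge\sum(\operatorname{Re}\mu_i)^2$. Therefore, by (2),
$$\|M\|^2=2\|M_s\|^2-\operatorname{tr}M^2\le2\|M_s\|^2+\sum(\operatorname{Im}\mu_i)^2\le C\|M_s\|^2.\qquad\square$$

The next property is also invariant under conjugation. The logarithm of a matrix is the principal one.

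**Lemma 2** *There are $\eta>0$ and a finite cover of $\mathcal U$ with the following property. If $g,g'$ lie in the same set of the cover and all eigenvalues of $g'g^{-1}$ are within $\eta$ of $1$, then $\log(g'g^{-1})\in\mathfrak g$.*

**Proof** Take a neighbourhood $V$ of $\mathbf 1$ in $G$ with $VV^{-1}\subset\exp\{X\in\mathfrak g\mid\|X\|<1\}$. Under (U1) use finitely many sets $Vg_j$. Under (U2) use the sets $\mathbb R_+Vg_j$.

Under (U3) a single set suffices. Let $q$ be the number of components of the complexified algebraic group, and let $g\in G$ have eigenvalues close to $1$. Then $g^q$ lies in the identity component and has a Jordan decomposition $su$ there. The logarithm of the unipotent element $u$ lies in $\mathfrak g\otimes\mathbb C$. The element $s$ is conjugate within the group to an element of a fixed maximal torus (see [1]). That element is close to $\mathbf 1$, since the torus is diagonalizable, so $\log s\in\mathfrak g\otimes\mathbb C$. The real matrix $q\log g=\log s+\log u$ thus lies in $\mathfrak g$. $\square$

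Call $K$ *isotropic* if its uniform distribution has mean $0$ and identity covariance. Every convex body has an isotropic affine image, and an isotropic body satisfies $\mathbb B\subset K\subset(k+1)\mathbb B$ (see [10, Theorem 4.1]). Below, $r_0>0$ is a sufficiently small constant.

**Lemma 3** *If $K$ is isotropic, $g\in\mathrm{Aff}(k)$ and $\ell(gK,K)\le r\le r_0$, then $\operatorname{dist}(g,O(k))\le Cr$.*

**Proof** The convex set $K\cap gK\subset(k+1)\mathbb B$ has volume at least $c$, so it contains a ball of radius $c$. Since $gK$ is convex and has volume at most $C$, it follows that $gK\subset C\mathbb B$. The second moment matrices of $(Z,1)$, for $Z$ uniform on $K$ and on $gK$, therefore differ by at most $Cr$. These matrices are $\mathbf 1$ and $gg^T$. So the translation part of $g$ is $O(r)$, and the singular values of its linear part are $1+O(r)$. $\square$

**Lemma 4** *Let $K\in\mathcal K_\gamma$ satisfy $\frac12\mathbb B\subset K\subset(k+2)\mathbb B$, and let $0<\delta\le c$. There are a linear space $\mathcal E$ of bounded Borel functions on $\mathcal S_{k-1}$ with $\dim\mathcal E\le C$, and a function $w\ge0$ with $\int w\,d\sigma\le C\delta^\gamma$, such that for every affine $g$ with $\|g-\mathbf 1\|\le\delta$ we have*
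$$|R_{gK}-f_g|\le w\quad\text{for some }f_g\in\mathcal E.$$

**Proof** Write $g^{-1}=\mathbf 1+Y$, so that $\|Y\|\le2\delta$. If $K=\{\nu\le1\}$ and $\partial K=\{\nu=1\}$, then $\rho=R_{gK}(u)$ solves
$$\nu(\rho u+Y(\rho u))=1.\tag{3}$$

Suppose first that $\gamma\ge3$. Write $K=aK_0$ with $\|R_{K_0}-1\|_{C^\gamma}\le1/2$. Both $a$ and $a^{-1}$ are bounded. Let $\nu$ be the gauge of $K_0$ composed with $a^{-1}$. Its derivatives up to order $\gamma$ are bounded in a neighbourhood of $\partial K$ of fixed width. By convexity, $\langle\nabla\nu(x),x\rangle\ge1-\nu(0)\ge c$ on $\partial K$. The implicit function theorem shows that $\rho$ has bounded derivatives in $Y$ up to order $\gamma$. We take for $f_g$ the Taylor polynomial of degree $\gamma-1$ at $Y=0$. The space $\mathcal E$ is the span of its coefficients, which are functions of $u$, and $w=C\delta^\gamma$.

For $\gamma=2$ let $\nu$ be the gauge of $K$. It is convex and $2$-Lipschitz. Let $\zeta(u)$ be a Borel choice of its subgradient at $u$, and put
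$$D_s\nu(x)=\sum_{i=1}^k\big(\nu(x+se_i)+\nu(x-se_i)-2\nu(x)\big).$$
A convex function on a cross-polytope attains its maximum at a vertex. Hence
$$0\le\nu(u+v)-\nu(u)-\langle\zeta(u),v\rangle\le D_s\nu(u)\qquad\text{for }|v|\le s/\sqrt k.\tag{4}$$

Let $\chi\ge0$ be smooth, compactly supported and equal to $1$ on $2\mathbb B$. For $1\le t\le2$, homogeneity and convexity give $D_s\nu(u)=t^{-1}D_{ts}\nu(tu)\le D_{2s}\nu(tu)$. So for $s\le1$
$$\int D_s\nu\,d\sigma\le C\int\chi\,D_{2s}\nu\,d\lambda=C\int\nu\,D_{2s}\chi\,d\lambda\le Cs^2.$$

Put $R=R_K(u)=1/\nu(u)$. Equation (3) gives $|\rho-R|\le C\delta$. Applying (4) with $v=Y(\rho u)/\rho$, we get
$$\big|\rho-R+R\,\langle\zeta(u),Y(Ru)\rangle\big|\le C\big(\delta^2+D_{C\delta}\nu(u)\big).$$
We take the right side for $w$. The function $R-R\langle\zeta(u),Y(Ru)\rangle$ is affine in $Y$, so it ranges in a space of bounded dimension. $\square$

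A *bracket of size $\varepsilon$* is a family $\{A\mid A^-\subset A\subset A^+\}$, where $A^\pm$ are Borel sets with $\lambda(A^+\setminus A^-)\le\varepsilon\lambda(A_0)$. The following count is the main step.

**Lemma 5** *Let $K\in\mathcal K_\gamma$, $A_0\in\mathcal A_K$ and $0<\varepsilon\le r\le r_0$. The family $\{A\in\mathcal A_K\mid\ell(A,A_0)\le r\}$ is covered by at most*
$$C\,\varepsilon^{-d/\gamma}(r/\varepsilon)^C$$
*brackets of size $\varepsilon$.*

**Proof** Change coordinates so that $A_0=g_0K$ is isotropic. This replaces $G,\mathcal U,\mathfrak g,\mathfrak t$ by conjugates and leaves the constants of Lemmas 1(a) and 2 unchanged. Put $\delta=\varepsilon^{1/\gamma}$. We partition the set of $g\in\mathcal U$ with $\ell(gK,A_0)\le r$ in three steps.

By Lemma 3, each $gg_0^{-1}$ is within $Cr$ of $O(k)$. The same is then true of $g'g^{-1}$ for any two members $g,g'$. We first form at most $C$ parts, each inside one set of the cover from Lemma 2, such that $\|g'g^{-1}-\mathbf 1\|\le\min(\eta,1/4)$ within each part. Fix $g_1$ in a part and write its members as $g=e^Xg_1$, with $X=\log(gg_1^{-1})\in\mathfrak g$. Near $\mathbf 1$ the logarithm is Lipschitz and maps orthogonal matrices to skew-symmetric ones. Hence
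$$\|X\|\le1,\qquad\|X+X^T\|\le Cr.$$

Secondly, divide each part according to the projection of $X$ onto the orthogonal complement of $\mathfrak t$ in $\mathfrak g$, with precision $\delta$. This gives at most $C\delta^{-d}$ subsets. For $X,X'$ in one subset we have $X-X'=M+O(\delta)$ with $M\in\mathfrak t$, and Lemma 1(a) gives
$$\|M\|\le C\|M+M^T\|\le C(r+\delta).$$
So each subset splits into at most $C(1+r/\delta)^{\dim\mathfrak g}\le C(r/\varepsilon)^C$ pieces, within each of which $\|g'g^{-1}-\mathbf 1\|\le\delta$.

Thirdly, fix $g_2$ in a piece. The body $g_2K$ satisfies the assumptions of Lemma 4. So the radius-vector functions of the bodies in the piece are within $w$ of elements of $\mathcal E$, where $\int w\,d\sigma\le C\varepsilon$. By (1), these elements form a set of $L^1(\sigma)$-diameter at most $Cr$.

After changing $\mathcal E$ and $w$ on one null set, we may assume that the $L^1$-norm is a norm on $\mathcal E$. Choose an Auerbach basis $(b_i)$, so that the basis vectors and the coordinate functionals all have norm $1$. Rounding the coordinates to multiples of $\varepsilon$ leaves at most $C(r/\varepsilon)^C$ functions $f$. The bounds $f\pm(w+\varepsilon\sum|b_i|)$, truncated to $[0,C]$, define brackets of size $C\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/C$ finishes the proof. $\square$

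Put $D=\lambda(A_0\setminus\hat A_n)/\lambda(A_0)$. Since $\lambda(\hat A_n)\le\lambda(A_0)$, we have $\ell(\hat A_n,A_0)\le2D$.

**Lemma 6** *For $K\in\mathcal K_\gamma$, $A_0\in\mathcal A_K$ and $t\ge1$,*
$$P(nD>t)\le C\,n^{d/\gamma}\,t^Ce^{-t}+Ce^{-cn}.$$

**Proof** We may take $n$ large and $A_0$ isotropic. Consider a grid of cubes of small fixed diameter $\tau$. With probability at least $1-Ce^{-cn}$, every cube inside $A_0$ contains a sample point. Then every point of $(1-\tau)A_0$ is within $\tau$ of the sample, so the convex hull of the sample contains $(1-2\tau)A_0$. For suitable $\tau$ this gives $P(D>r_0/4)\le Ce^{-cn}$.

Now suppose that $j<nD\le j+1$, where $1\le j\le nr_0/4$. Apply Lemma 5 with $r=2(j+1)/n$ and $\varepsilon=1/n$. One of the sets $A^+$ contains the sample and misses a fraction at least $(j-1)/n$ of $A_0$. This has probability at most $Cn^{d/\gamma}j^Ce^{-j}$. Sum over $j\ge\lfloor t\rfloor$. $\square$

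Integrate this bound over $t_0\le t\le n$, where $t_0=(d/\gamma)\log n+C'\log(2+d\log n)$ and $C'$ is large. We obtain
$$n\mathcal R_n^{\rm ML}\le\frac{2d}{\gamma}\log n+C\log(2+d\log n).\tag{5}$$
This includes the bound $C/n$ for $d=0$. To improve the constant with an improper estimator, we adapt the information inequality of [6] to uniform samples.

**Lemma 7** *Let $B_1,\dots,B_N$ be Borel sets with volumes in $(0,V]$. There is an estimator $\hat B$, based on $m$ uniform points from an unknown $B_j$, such that for every $j$*
$$E_j\,\lambda(\hat B\Delta B_j)\le\frac{V\log_2N}{m+1}.$$

**Proof** Fix a prior on $j$. Let $(w_j)$ be the posterior after $i$ observations, and put
$$p=\sum_jw_j\mathbf 1_{B_j},\qquad q_j=\frac{\mathbf 1_{B_j}}{\lambda(B_j)},\qquad q=\sum_jw_jq_j.$$
The Bayes estimator $\{p>1/2\}$ has posterior loss $\int\min(p,1-p)\,d\lambda$. Given the first $i$ observations, the information about $j$ in the next one is
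$$\int\sum_jw_jq_j\log\frac{q_j}{q}\,d\lambda\ \ge\ \int q\log\frac1p\,d\lambda\ \ge\ \frac1V\int p\log\frac1p\,d\lambda\ \ge\ \frac{\log2}{V}\int\min(p,1-p)\,d\lambda.$$
The first step is the log-sum inequality at each point $x$, over the indices with $x\in B_j$. The last step follows from the concavity of $p\log(1/p)$.

By the chain rule, the expected informations for $i=0,\dots,m$ add up to at most $\log N$. The Bayes risk does not increase with $i$, so at $i=m$ it is at most $V\log_2N/(m+1)$.

The Bayes estimators use only the atoms of the algebra generated by the $B_j$ in which the observations fall, and they return unions of atoms. There are finitely many such rules. By the minimax theorem for finite games, some mixture of them satisfies the bound for every $j$. To remove the randomization, return from each atom a subset whose relative volume is the probability that the mixture includes that atom. $\square$

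Let $n$ be large, and put $r=(\log n)^3/n$ and $\varepsilon=1/(n\log^3n)$. Compute the ML estimator from the first $\lceil n/\log n\rceil$ observations. Round it, with relative error at most $1/n$, to a member $A_*$ of a fixed countable dense subfamily of $\mathcal A_K$. Then $\lambda(A_*)\le2\lambda(A_0)$. By Lemma 6, $\ell(A_0,A_*)\le r$ with probability at least $1-1/n$.

Apply Lemma 5 around $A_*$ and choose one member of the family from each bracket that meets it. We get sets $B_1,\dots,B_N$ with
$$\ell(B_j,A_*)\le r,\qquad N\le n^{d/\gamma}(\log n)^C.$$
Apply Lemma 7 to the remaining $m=n-\lceil n/\log n\rceil$ observations, and replace $\hat B$ by $A_*$ whenever $\ell(\hat B,A_*)>2r$. This replacement does not increase any $\lambda(\hat B\Delta B_j)$, and it makes each of them at most $3r\lambda(A_*)$. It also ensures that $\ell(\hat B,A_0)\le4$ always.

If $\ell(A_0,A_*)\le r$, then $\lambda(A_0\Delta B_j)\le\varepsilon\lambda(A_*)$ for some $j$. The laws of $m$ observations from $A_0$ and from $B_j$ then differ by at most $Cn\varepsilon$ in total variation. Consequently
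$$E\,\ell(\hat B,A_0)\le(1+Cr)\frac{\log_2N}{m+1}+C\varepsilon+Cn\varepsilon r+\frac4n,$$
and so
$$n\mathcal R_n\le\frac d\gamma\log_2n+C\log\log n.$$
Together with (5), this proves the upper bounds of Theorem 1. $\square$

## 3 Proof of Theorem 1: the lower bounds

The bound $c/n$ follows from two hypotheses. Take $0\ne X\in\mathfrak g$. The maps $e^{tX}$ do not fix every point, so some Euclidean ball $K$ is not invariant under them. By continuity, for large $n$ there is $g\in\mathcal U$ with $\ell(gK,K)=1/(4n)$. The laws of the samples from $K$ and $gK$ differ by at most $1/4$ in total variation. Hence $\mathcal R_n\ge c/n$.

From now on $d\ge1$. Fix $\theta\in(0,1)$ and a traceless diagonal $k\times k$ matrix $Q$ with distinct diagonal entries. Fix also a smooth $1$-periodic function $\psi:\mathbb R\to[0,1]$, and put
$$p=\int_0^1\psi\in(0,1),\qquad v=\int_0^1(\psi-p)^2.$$
Constants and $o(1)$ terms may now depend on these choices. Set
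$$\Lambda=\frac{n^{1/\gamma}}{\log n},\qquad h=\frac{\theta d}{\gamma\,p\log(1/p)}\cdot\frac{\log n}{n},\qquad\varphi(u)=\psi(\Lambda\langle u,Qu\rangle),$$
and define $K_n$ by $R_{K_n}^k=1+h\varphi$. Then
$$\|R_{K_n}-1\|_{C^\gamma}\le Ch\Lambda^\gamma\le C(\log n)^{1-\gamma}\to0.$$
So for large $n$ the body $K_n$ is convex and belongs to $\mathcal K_\gamma$.

Put $s=\Lambda^{-1}\log n$. In a small fixed ball of $\mathfrak k$ around $0$ choose $X_1,\dots,X_N$, with $N\ge cs^{-d}$, such that the rotations $o_j=\exp(\pi X_j)$ are at mutual distances at least $s$. The ball is taken so small that $e^{X_j}\in\mathcal U$. Note that $\log N\ge(d/\gamma-o(1))\log n$. Let
$$B_j=o_jK_n,\qquad f_j=\varphi\circ o_j^{-1}.$$
We first bound the Bayes risk for the uniform prior on $B_1,\dots,B_N$. Afterwards we transfer the bound to a class $\mathcal A_K$.

**Lemma 8** *As $n\to\infty$,*

*(a) $\int\varphi\,d\sigma\to p$ and $\int(\varphi-p)^2d\sigma\to v$;*

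*(b) $\int P\,(\varphi\circ o^{-1}-p)\,d\sigma\to0$, uniformly over $o\in O(k)$ and over polynomials $P$ of degree at most $2$ with bounded coefficients;*

*(c) $\max_{i\ne j}\big|\int(f_i-p)(f_j-p)\,d\sigma\big|\to0$.*

**Proof** We claim that for symmetric traceless matrices $M$
$$\int P(u)\,e^{i\langle u,Mu\rangle}\,d\sigma(u)\to0\quad\text{as }\|M\|\to\infty,\tag{6}$$
uniformly in $P$ as in (b). After a rotation, $M$ is diagonal and its first two entries satisfy $\mu_1-\mu_2\ge c\|M\|$. Integrate first over the circles $(u_1,u_2)=\rho(\cos t,\sin t)$. On each circle the phase is a constant plus $\frac12\rho^2(\mu_1-\mu_2)\cos2t$. By the Riemann–Lebesgue lemma, $\int_0^{2\pi}e^{imt+iz\cos2t}dt\to0$ as $z\to\infty$, for each $m$. Dominated convergence gives (6).

Approximating $\psi$ and $\psi^2$ uniformly by trigonometric polynomials, we obtain (a) and (b).

For (c), approximate $\psi-p$ by a trigonometric polynomial without constant term. Put $g=o_j^{-1}o_i$, which is close to $\mathbf 1$. Since $\Lambda s\to\infty$, by (6) it suffices to show that
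$$\|aQ+b\,g^TQg\|\ge cs$$
for nonzero integers $a,b$. If $|a|\ne|b|$ or $a=b$, the left side is at least $\|Q\|$. If $a=-b$, it is at least
$$\|gQ-Qg\|\ge c\Big(\sum_{l\ne m}g_{lm}^2\Big)^{1/2}\ge c\|g-\mathbf 1\|\ge cs.$$
Here we used that the diagonal entries of $Q$ are distinct, and that $0\le1-g_{ll}\le1-g_{ll}^2=\sum_{m\ne l}g_{lm}^2\le1$. $\square$

The bodies $B_j$ have equal volumes. So the posterior distribution is uniform on
$$J_n=\{j\mid Z_1,\dots,Z_n\in B_j\}.$$

**Lemma 9** *$|J_n|\to\infty$ in probability.*

**Proof** Each $B_j$ consists of $\mathbb B$ and a fraction $p_n=\int\varphi\,d\sigma$ of the shell $\{1<|x|^k\le1+h\}$. Let $T$ be the number of observations in the shell. It is binomial with parameters $n$ and $hp_n/(1+hp_n)$, and it is independent of the true index. Hence
$$\frac{T\log(1/p_n)}{\log n}\to\frac{\theta d}{\gamma}\quad\text{in probability.}$$

Given $T$, the observations in the shell determine $J_n$. Their joint density, with respect to $T$ independent uniform points of the shell, is $p_n^{-T}|J_n|/N$. Therefore, for every fixed $L$,
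$$P(|J_n|\le L\mid T)\le Lp_n^{-T}/N.$$
The right side tends to $0$ in probability because $\theta<1$. $\square$

**Lemma 10** *Let $\emptyset\ne J\subset\{1,\dots,N\}$ and let $A$ be a Borel set. If $p=1/2$, or if $A$ is an affine image of $K_n$, then*
$$\frac1{|J|}\sum_{j\in J}\min\{1,\ell(A,B_j)\}\ge h\big(2v-2|J|^{-1/2}-o(1)\big),$$
*where $o(1)$ is uniform in $A$ and $J$.*

**Proof** If $\lambda(A\Delta B_j)\ge\kappa h$ for all $j\in J$, the claim holds because $2v\le1/2$. So we may assume that $\lambda(A\Delta\mathbb B)\le2\kappa h$, and the truncation at $1$ is then inactive. Note that $\lambda(B_j)=\kappa(1+o(1))$. Put $\bar f=|J|^{-1}\sum_{j\in J}f_j$. By Lemma 8,
$$\|\bar f-p\|_{L^2(\sigma)}\le|J|^{-1/2}+o(1).\tag{7}$$

Suppose that $p=1/2$. Let $F(u)$ be the length of $\{y\in[0,1]\mid(1+hy)^{1/k}u\in A\}$. Then
$$\frac{\lambda(A\Delta B_j)}{\kappa h}\ge\int|F-f_j|\,d\sigma\ge\int(f_j-F)(2f_j-1)\,d\sigma.$$
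The last integral equals
$$2\int(f_j-\tfrac12)^2d\sigma-2\int(F-\tfrac12)(f_j-\tfrac12)\,d\sigma.$$
Averaging over $J$ and using (7) gives the claim.

Suppose now that $A=gK_n$. Then $|\det g|\le2$, so $\lambda(g\mathbb B\Delta\mathbb B)\le Ch$. A fixed multiple of $\mathbb B$ is isotropic, and Lemma 3 gives $g^{-1}=o^{-1}(\mathbf 1+Y)$ with $o\in O(k)$ and $\|Y\|\le Ch$. Put $f=\varphi\circ o^{-1}$. The boundary point $x=R_A(u)u$ satisfies
$$|x+Yx|^k=1+hf\Big(\frac{x+Yx}{|x+Yx|}\Big).$$
Since $|x-u|\le Ch$ and $f$ is $C\Lambda$-Lipschitz, we get
$$R_A^k=1+h\big(f+P+O(\Lambda h)\big),\qquad P(u)=-\frac kh\langle u,Yu\rangle.$$
Here $\Lambda h\to0$, and $P$ is a polynomial as in Lemma 8(b). By (1) and the inequality $|f-f_j|\le1$,
$$\frac{\lambda(A\Delta B_j)}{\kappa h}\ge\int(f+P-f_j)(f-f_j)\,d\sigma-o(1)=2v-2\int(f-p)(f_j-p)\,d\sigma-o(1).$$
The equality uses Lemma 8(a) and (b). Average over $J$ and use (7) again. $\square$

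By Lemmas 9 and 10, the Bayes risk for the loss $\min(1,\ell)$ is at least $(2v-o(1))h$. This holds for all estimators when $p=1/2$, and for proper estimators for every $p$.

Now keep $n$ fixed and put $K=a_t^{-1}K_n\in\mathcal K_\gamma$. The change of coordinates $a_t$ preserves the loss and the notion of a proper estimator. It maps the members $e^{X_j}K$ of $\mathcal A_K$ to the bodies $a_te^{X_j}a_t^{-1}K_n$. By Lemma 1(b), these converge to $B_j$ as $t\to\infty$. The laws of the samples converge in total variation, and the truncated losses converge uniformly in the estimate. So for large $t$ the lower bound $(2v-o(1))h$ holds for $\mathcal A_K$.

Finally, $\theta$ can be taken arbitrarily close to $1$. For given $p$, the number $v$ can be taken arbitrarily close to $p(1-p)$, by choosing $\psi$ near an indicator function. The resulting coefficient of $\log n/n$ is
$$\frac{2d}{\gamma}\cdot\frac{1-p}{\log(1/p)}.$$
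For $p=1/2$ it equals $d/(\gamma\log2)$, and as $p\to1$ it tends to $2d/\gamma$. These are the lower bounds for $\mathcal R_n$ and $\mathcal R_n^{\rm pr}$, and Theorem 1 follows. $\square$

## 4 The defect of volume

A large symmetric difference need not come with a large defect of volume. For Theorem 2 we must cover the sample by a *smaller* image of $K$. We do so with a random body.

**Proof of Theorem 2** The upper bound follows from (5). For $K=\mathbb B$, the sample lies in $(1-1/n)^{1/k}K$ with probability at least $1/4$. This gives the lower bound when $d=0$.

Let $d\ge1$, and put
$$\alpha=\frac1{12\gamma},\qquad\delta=n^{-4\alpha},\qquad N=\lceil n^\alpha\rceil,\qquad h=\frac{\alpha}{40}\cdot\frac{\log n}{n}.$$
Fix a small nonzero $X\in\mathfrak k$, and set $o_j=\exp((j/N)\,\pi X)$ for $j=0,\dots,N$. These rotations are at mutual distances at least $c/N$.

Take a uniformly shifted grid of cubes of side $\delta$ in $\mathbb R^k$. The *core* of a cube is the concentric cube of side $\delta-2\delta^2$. For each cube $q$ take a smooth function $0\le\chi_q\le1$, supported in the interior of $q$ and equal to $1$ on its core, with $\|\chi_q\|_{C^\gamma}\le C\delta^{-2\gamma}$. Let $\xi_q$ be independent copies of $\min(\xi,\log n)$, where $\xi$ is standard exponential. Define $K_n$ by
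$$R_{K_n}^k=1+h\varphi,\qquad\varphi=\sum_q\xi_q\chi_q.$$
Since $h\delta^{-2\gamma}\log n\to0$, for large $n$ every realization of $K_n$ is convex and belongs to $\mathcal K_\gamma$.

Independently of $K_n$, let $V_1,V_2,\dots$ be independent uniform points of $\{|x|^k\le1+h\log n\}$. Take as the sample the first $n$ of them which lie in $K_n$. With probability tending to $1$, these are among the first $2n$. Write $|V_i|^k=1+hy_i$ and $u_i=V_i/|V_i|$. The variable $y_i$ has density at most $h$ and is independent of $u_i$. Put $I=\{i\le2n\mid y_i>-1\}$, so that $E|I|^2\le C\log^4n$.

Let $\Omega_n$ be the event that the points $o_j^{-1}u_i$, for $i\in I$ and $0\le j\le N$, lie in the cores of distinct cubes. Given $I$, we have the following bounds.

- A given point misses the cores with probability at most $2k\delta$.
- Two points with different $i$ share a cube with probability at most $C\delta$.
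- Two points with the same $i$ and $j\ne j'$ share a cube with probability at most $CN\delta$. Indeed, some row of $o_j^{-1}-o_{j'}^{-1}$ has length at least $c/N$, and $\sigma\{u\mid|\langle u,e\rangle|\le x\}\le Cx$ for unit vectors $e$.

Hence $P(\Omega_n^c)\le CN^3\delta\log^4n\to0$.

Condition on the grid and on the points $V_i$. On $\Omega_n$, the variables $\xi_{ij}=\varphi(o_j^{-1}u_i)$ are independent copies of $\min(\xi,\log n)$. The indices $i\in I$ with $V_i\in K_n$ form the set $I'=\{i\in I\mid y_i\le\xi_{i0}\}$. For $\Sigma=\sum_{i\in I'}(y_i+1)$ we get
$$E\,\Sigma\mathbf 1_{\Omega_n}\le2nh\int_{-1}^\infty(y+1)\min(1,e^{-y})\,dy=5nh=\frac\alpha8\log n.$$
Similarly, the probability that $\Omega_n$ occurs and $y_i+1>\log n$ for some $i\in I'$ is at most $Ch$. So with probability at least $3/4-o(1)$, the event $\Omega_n$ occurs, $\Sigma\le(\alpha/2)\log n$, and $y_i+1\le\log n$ for all $i\in I'$.

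On this event condition also on the variables $\xi_{i0}$. The events
$$\{\xi_{ij}\ge y_i+1\text{ for all }i\in I'\},\qquad j=1,\dots,N,$$
are independent, and each has probability $e^{-\Sigma}\ge n^{-\alpha/2}$. With probability tending to $1$, one of them occurs. For that $j$, every $V_i\in K_n$ with $i\le2n$ satisfies
$$|V_i|^k\le1+h\varphi(o_j^{-1}u_i)-h\le(1-h/2)\,R_{o_jK_n}(u_i)^k.$$
For $i\notin I$ this holds because $y_i\le-1$ and $\varphi\geq 0$.

By Fubini's theorem we can now fix a realization of $K_n$ for which, with probability at least $1/2$, the sample lies in one of the bodies $(1-h/2)^{1/k}o_jK_n$. By Lemma 1(b), for large $t$ each of these bodies lies in the corresponding body
$$(1-h/3)^{1/k}\,a_te^{jX/N}a_t^{-1}K_n.$$
Since $X$ is small and $n$ is large, the maps $(1-h/3)^{1/k}e^{jX/N}$ belong to $\mathcal U$. Thus for $K=a_t^{-1}K_n$ the relative defect of volume is at least $h/3$ with probability at least $1/2$. $\square$

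## 5 A fixed body

For a fixed body, approximate symmetries are close to exact ones. This removes the factor $\varepsilon^{-d/\gamma}$ from Lemma 5.

**Lemma 11** *Let $K$ be isotropic, and let $\Gamma\subset O(k)$ be its group of affine symmetries. There is a constant $C_K$ such that $\operatorname{dist}(g,\Gamma)\le C_K\,\ell(gK,K)$ whenever $\ell(gK,K)\le r_0$.*

**Proof** Suppose that $\ell(g_mK,K)/\operatorname{dist}(g_m,\Gamma)\to0$, with $\ell(g_mK,K)\le r_0$. By Lemma 3 the maps $g_m$ and their inverses are bounded. So $\ell(g_mK,K)\to0$, and all limit points of $(g_m)$ lie in $\Gamma$.

Fix a complement of the Lie algebra of $\Gamma$ in that of $\mathrm{Aff}(k)$. For large $m$ we have $g_m\in\exp(t_mX_m)\Gamma$, where $0<t_m\to0$ and $X_m$ is a unit vector of this complement. Along a subsequence, $X_m\to X$. The map $g\mapsto gK$ is locally Lipschitz for the symmetric difference metric, so
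$$\ell(e^{t_mX}K,K)=o(t_m).$$
Fix $t>0$ and apply the triangle inequality to the first $\lfloor t/t_m\rfloor$ powers of $e^{t_mX}$, whose determinants are bounded. In the limit we get $e^{tX}K=K$. Then $X$ lies in the Lie algebra of $\Gamma$, a contradiction. $\square$

**Proof of Theorem 3** Every $A_0\in\mathcal A_K$ is an affine image of one fixed isotropic body, and we change coordinates so that $A_0$ is this body. By Lemma 11, every affine image $A$ of $A_0$ with $\ell(A,A_0)\le r\le r_0$ has the form $gA_0$ with $\|g-\mathbf 1\|\le C_Kr$. Decrease $r_0$, depending on $K$, so that these maps are close to $\mathbf 1$. Then $g\mapsto R_{gA_0}$ is Lipschitz in the supremum norm, and a grid of matrices gives at most $C_K(r/\varepsilon)^{k(k+1)}$ brackets of size $\varepsilon$.

The proof of Lemma 6 now yields $P(nD>t)\le C_Kt^Ce^{-t}+C_Ke^{-c_Kn}$. Integration over $1\le t\le n$ completes the proof. $\square$

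Lemma 11 also relates our examples to condition (REG) of [13]. That condition asks that the functions $F_A=1-R_A/R_K$, $A\in\mathcal A_K$, have Lipschitz constant at most $L_0\sup|F_A|$.

Assume (U2), and let $K$ be smooth with $0$ in its interior. If $\ell(A,K)$ is small, Lemma 11 gives $A=gK$ with $\|g-\mathbf 1\|\le C_K\sup|F_A|$, and the Lipschitz constant of $F_A$ is at most $C_K\|g-\mathbf 1\|$. Otherwise write $A=\beta gK$ with $g\in\mathcal U_0$. Then $\sup|F_A|\ge c_K\max(1,\beta)$, while the Lipschitz constant is at most $C_K\beta$. So under (U2) each of the nearly spherical bodies of Sections 3 and 4, and each of its linear images, satisfies (REG) with its own constant $L_0$.

## 6 Concluding remarks

Within (U1)–(U3), the rate $1/n$ in Schreiber's example extends uniformly to all convex bodies exactly when the Lie algebra has no elliptic element. If it has one, bounding finitely many derivatives of $R_K$ lowers the coefficient of the logarithm but does not remove it. Parameters other than rotations do not affect the leading term. For instance, $SO(k)$ and the full affine group have asymptotically the same worst risks.

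The two constants of Theorem 1 come from different boundaries. For unrestricted estimators, the least favourable bodies constructed here fill half of a thin shell. For proper estimators they fill almost all of it, apart from narrow grooves. A proper estimator must put its own grooves somewhere, and it then pays both for the true grooves and for the misplaced ones.

We have not determined the exact constant in Theorem 2, nor the dependence of the lower order terms on $k$.
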